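# Freezing the Allocation: A Short Proof of the Impatient Bandit Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When a reward takes weeks to arrive, a bandit algorithm can learn from the partial outcomes that precede it. Zhang, Baldwin-McDonald, Ciosek, Maystre, and Russo bound the regret of Thompson sampling in this setting, batch by batch, in terms of a Value of Progressive Feedback. Their proof uses inverse-propensity weights and two results of Qin and Russo, one of them a matrix inequality. We give a short, self-contained proof with the same assumptions and constant. The idea is to ask what an item's final posterior variance would be if its share of users were frozen today. Multiplied by the item's probability of being optimal, this variance is a supermartingale, because $x/(1+\nu x)$ is concave. The argument also sharpens the bound when items have no features, and extends to Thompson sampling without rounding.

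## 1. Introduction

A recommender system may care about two months of a user's engagement and still have to make decisions every day. Zhang et al. (2026) model this as a bandit problem with *progressive feedback*, in which the coordinates of an outcome vector become visible over time. Their main theorem controls the regret in each batch by the uncertainty that would remain about an item if every earlier user had received it.

The difficulty is that Thompson sampling gives an item to only a fraction of the users. This fraction is random, changes daily, and can be tiny. Batches are also not interchangeable, since older batches reveal coordinates that newer ones do not. The existing proof corrects each batch by the inverse of its sampling fraction and carries these weights through a matrix bound on the posterior covariance.

Our starting point is that the difficulty disappears if the fraction never changes. An item that always receives a fraction $p$ of the users has at most $1/p$ times its full-feedback variance. We show that letting the fraction evolve as Thompson sampling prescribes can only help, on average, in the measure of uncertainty that controls regret.

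### 1.1 Contributions

**A proof by freezing.** We prove Theorem 1 of Zhang et al. in full, including item features and arbitrary deterministic delays. Apart from Gaussian conditioning, the proof consists of two applications of Jensen's inequality. The new step is Lemma 3. No lemma from the bandit literature is assumed.

**Two by-products.** Without item features, regret is controlled by the posterior variance under uniform allocation (Corollary 1). For the unrounded algorithm, which the theorem of Zhang et al. does not cover, the bound holds up to an explicit factor (Theorem 2). Neither result is needed for the main proof.

## 2. Related Work

**Progressive feedback.** The algorithm originates with McDonald et al. (2023). The formal model, the Value of Progressive Feedback, its expression as a ratio of variances, and the regret bound are due to Zhang et al. (2026). Theirs is the only earlier proof of the bound that we know.

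**Inverse-propensity analysis.** That proof adapts the analysis of Qin and Russo (2023), the closest earlier work. We keep two of their ideas: reducing regret to the posterior variance of the optimal item, and comparing this variance with its full-feedback value. The martingale property that we use also underlies their calculation with inverse propensities. The reduction is a selection-bias inequality of the kind studied by Russo and Zou (2020). We prove it by the textbook exponential-moment argument for maxima (Boucheron et al., 2013, Section 2.5).

**Potentials and comparison arguments.** Concave functions of the posterior law of the optimal action serve as potentials in Russo and Van Roy (2016) and Lattimore and Szepesvári (2019), where they bound cumulative regret. The concavity we need is a one-variable case of the classical concavity of the parallel sum of matrices (Anderson and Duffin, 1969). Sellke and Valiant (2026) compare Thompson sampling with other policies one step at a time, but they count mistakes and assume that an arm gives feedback only when played.

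**Distinguishing features of this proof.** The table shows what has been replaced. The last row is the substantive change.

| Step | Zhang et al. | This paper |
|---|---|---|
| Posterior variance | Cholesky whitening, shown to respect censoring | Density of the visible coordinates |
| From regret to variance | Proposition 1 of Qin and Russo, cited | One use of Jensen's inequality |
| From bandit to full feedback | Matrix inequality of Qin and Russo (Lemma 8), cited; an inverse-propensity lemma; a matrix expectation joining them | One use of Jensen's inequality, for $x/(1+\nu x)$ |

## 3. Problem Formulation

We use the model of Zhang et al. There is a set $\mathcal A$ of $K\ge2$ items (with one item there is no regret). Item $a$ has an observed feature $Z_a$ in a finite set. At time $t=1,2,\dots$, each user $u$ in a new batch $\mathcal U_t$ of size $m$ receives an item $A_u$. Write $\mathcal U_{<t}=\bigcup_{s<t}\mathcal U_s$.

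### 3.1 Outcomes and Learning Objective

User $u$ has a potential outcome $Y_u(a)\in\mathbb R^J$ for each item. For a user in batch $s$, coordinate $j$ is *visible at time $t$* if $s+d_j<t$. The delays $d_j\ge 0$ are deterministic, and $d_{\max}$ is the largest. The history $\mathcal H_t$ contains all item features and, for each $u\in\mathcal U_{<t}$, the action $A_u$ and the visible coordinates of $Y_u(A_u)$. Histories increase with $t$.

**Assumption 1 (Exchangeability).** Given $Z_a$, the sequence $(Y_u(a))_u$ is exchangeable.

By de Finetti's theorem, this sequence is i.i.d. given $Z_a$ and a latent feature $\theta_a$.

**Assumption 2 (Random items).** The pairs $(Z_a,\theta_a)$ are i.i.d. over items.

As in the sampling scheme of Zhang et al., these pairs are drawn first. Users then respond independently, with the law of $Y_u(a)$ determined by $(Z_a,\theta_a)$.

The reward of an outcome $y$ is $R(y)$. Let $\bar R_a=\mathbb E[R(Y_u(a))\mid Z_a,\theta_a]$, and let $A^*$ maximize $\bar R_a$. The regret of a policy $\pi$ in batch $t$ is
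$$
\Delta_t(\pi)=\frac1m\sum_{u\in\mathcal U_t}\big\{R(Y_u(A^*))-R(Y_u(A_u))\big\}.
$$

### 3.2 Gaussian Distribution

**Assumption 3 (Gaussian outcomes).** Given $Z_a$, the sequence $(Y_u(a))_u$ is jointly Gaussian. The reward is $R(y)=r_0+r^\top y$.

We take $r\neq0$, since otherwise there is no regret. As Appendix A verifies, the model then has the form
$$
\theta_a\mid (Z_a=z)\sim N(\mu_z,\Sigma_z),\qquad
Y_u(a)\mid(\theta_a,Z_a=z)\overset{\text{i.i.d.}}{\sim}N(\theta_a,V_z). \tag{1}
$$
Thus $\bar R_a=R(\theta_a)$. Its prior variance is $\sigma_0^2(z)=r^\top\Sigma_zr$, and the reward noise has variance $\sigma_R^2(z)=r^\top V_zr$. As in the original theorem, $\Sigma_z$ and $V_z$ are assumed invertible throughout.

## 4. Algorithm Overview

Define
$$
p_{t,a}=\mathbb P(A^*=a\mid\mathcal H_t),\qquad \sigma_{t,a}^2=\operatorname{Var}(\bar R_a\mid\mathcal H_t).
$$
Thompson sampling, $\pi^{\rm TS}$, independently gives each user in batch $t$ item $a$ with probability $p_{t,a}$.

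The rounded version, $\pi^{\rm rnd}$, gives item $a$ to exactly $mq_{t,a}$ users, where the probability vector $q_t$ is obtained by rounding $p_t$.

**Assumption 4 (Rounding).** For some $\epsilon\in(0,1/2]$, almost surely $q_{t,a}\ge(1-\epsilon)p_{t,a}$ for all $t$ and $a$.

Zhang et al. also require $|q_{t,a}-p_{t,a}|\le\epsilon$, which we will not use.

To write down the posterior variance, fix the time $t$. For $s<t$, let $P_s$ be the matrix that selects the coordinates of a batch-$s$ outcome visible at time $t$. Put
$$
Q_{s,z}=P_s^\top(P_sV_zP_s^\top)^{-1}P_s\succeq0,
$$
with $Q_{s,z}=0$ if no coordinate is visible.

**Lemma 1 (Posterior variance).** *Under any policy, $\bar R_a$ is Gaussian given $\mathcal H_t$. If $Z_a=z$ and $n_s$ users of batch $s$ received item $a$, its variance is*
$$
r^\top\Big(\Sigma_z^{-1}+\sum_{s<t}n_sQ_{s,z}\Big)^{-1}r. \tag{2}
$$

## 5. Theoretical Guarantee

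### 5.1 Defining the Value of Progressive Feedback

Let $F_t(a)$ collect the coordinates of $Y_u(a)$ visible at time $t$, over *all* users $u\in\mathcal U_{<t}$. Let $D_t(a)$ be the part of $F_t(a)$ that comes from the users in $\mathcal U_{<t-d_{\max}}$, whose outcomes are complete. Define
$$
\operatorname{VoPF}(t,z)=I\big(\bar R_a;F_t(a)\mid D_t(a),Z_a=z\big),\qquad
v_t(z)=\operatorname{Var}\big(\bar R_a\mid F_t(a),Z_a=z\big).
$$
The full-feedback variance $v_t(z)$ is (2) with every $n_s=m$.

Our rounding term uses $G=\mathbb E[\max_a\bar R_a-\min_a\bar R_a]$. This constant is finite and does not depend on $t$, $m$, or $\epsilon$.

### 5.2 Warm-up: Items without Features

Suppose that $\mu_z,\Sigma_z,V_z$ do not depend on $z$. Let $v_t^{\rm unif}$ be (2) with every $n_s=m/K$, the variance under uniform allocation.

**Corollary 1.** *In this setting, under Assumptions 1–4, for every $t\geq 1$,*
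$$
\mathbb E[\Delta_t(\pi^{\rm rnd})]
\le\sqrt{2v_t^{\rm unif}\log K}+\epsilon G
\le e^{-\operatorname{VoPF}(t)}\,\sigma_R\sqrt{\frac{2K\log K}{\sigma_R^2/\sigma_0^2+|\mathcal U_{<t-d_{\max}}|}}+\epsilon G .
$$

The last expression is the bound of Zhang et al. The middle one is sharper. For example, before any outcome is visible, its leading term is smaller by a factor $\sqrt K$.

### 5.3 General Setting with Item Features

**Theorem 1 (Zhang et al., 2026, Theorem 1, with an explicit rounding term).** *Under Assumptions 1–4, for every $t\ge1$,*
$$
\mathbb E[\Delta_t(\pi^{\rm rnd})]\le
\sqrt{\mathbb E\left[\frac{e^{-2\operatorname{VoPF}(t,Z_a)}\,\sigma_R^2(Z_a)}{\sigma_R^2(Z_a)/\sigma_0^2(Z_a)+|\mathcal U_{<t-d_{\max}}|}\right]}\;\sqrt{2K\log K}+\epsilon G. \tag{3}
$$

**Overview of proof approach.** Ignore rounding for the moment. Regret is controlled by $\sum_a\mathbb E[p_{t,a}\sigma_{t,a}^2]$ (Lemma 2). For one item and a time $k\le t$, consider
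$$
W_k=p_{k,a}\times\big(\text{variance of }\bar R_a\text{ at time }t\text{ if its share stays at }p_{k,a}\text{ from batch }k\text{ on}\big).
$$
Freezing at time $t$ changes nothing, so $W_t=p_{t,a}\sigma_{t,a}^2$. Freezing at time $1$ gives a constant allocation, so $W_1\le v_t(Z_a)$. Postponing the freeze by one batch replaces $p_{k,a}$ by $p_{k+1,a}$ inside a concave function. Since $(p_{k,a})_k$ is a martingale, $\mathbb E[W_k]$ cannot increase (Lemma 3).

### 5.4 Thompson Sampling without Rounding

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\kappa$ satisfy $\Sigma_z\preceq\kappa V_z$ for all $z$. For every $t\ge1$,*
$$
\mathbb E[\Delta_t(\pi^{\rm TS})]\le\sqrt{2(1+\kappa)K\log K\;\mathbb E[v_t(Z_a)]}.
$$
*This is at most $\sqrt{1+\kappa}$ times the first term of (3).*

## 6. Discussion

The freezing argument uses two properties of the problem: sampling probabilities form a martingale, and Gaussian observations add precision. It needs nothing about the matrices $Q_{s,z}$ except that they are positive semidefinite and fixed in advance. This explains why the pattern of delays plays no role in the proof.

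Like the original analysis, ours assumes a correctly specified Gaussian model. We do not know how far the required concavity extends to other outcome distributions.

## Overview of Appendices

- Appendix A: the Gaussian model and Lemma 1.
- Appendix B: proofs of Theorem 1 and Corollary 1.
- Appendix C: proof of Theorem 2.

## Appendix A. The Gaussian Model

**Derivation of (1).** Condition on $Z_a=z$. By exchangeability, the outcomes have a common mean $\mu_z$ and a common symmetric cross-covariance $\Sigma_z$. Write their common covariance as $\Sigma_z+V_z$.

The averages $\bar Y_n$ of the first $n$ outcomes satisfy $\operatorname{Cov}(\bar Y_n-\bar Y_k)=|1/n-1/k|\,V_z$. They therefore have an $L^2$ limit $\theta_a$, jointly Gaussian with the outcomes, and $\operatorname{Cov}(\theta_a)=\operatorname{Cov}(\theta_a,Y_u(a))=\Sigma_z$. The residuals $Y_u(a)-\theta_a$ have covariance $V_z$ and are uncorrelated with each other and with $\theta_a$, hence independent. This is (1).

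**Proof of Lemma 1.** Given all pairs $(Z_a,\theta_a)$, factor the density of the history in chronological order. The factors for the policy's choices do not involve the $\theta_a$.

For a user in batch $s$ who received an item $a$ with $Z_a=z$, the factors for the successively revealed coordinates multiply to the density of $N(P_s\theta_a,P_sV_zP_s^\top)$. Its logarithm is $-\frac12\theta_a^\top Q_{s,z}\theta_a$ plus an affine function of $\theta_a$. Multiplying by the independent Gaussian priors shows that the posterior of $\theta_a$ is Gaussian with precision $\Sigma_z^{-1}+\sum_{s<t}n_sQ_{s,z}$. Finally, $\bar R_a=r_0+r^\top\theta_a$. ∎

## Appendix B. Regret Bounds

The time $t$ is fixed throughout.

### B.1 Reduction to Estimation Error

**Lemma 2.** *Let $S=\mathbb E[\sigma_{t,A^*}^2]=\sum_a\mathbb E[p_{t,a}\sigma_{t,a}^2]$. Under $\pi^{\rm rnd}$,*
$$
\mathbb E[\Delta_t]\le(1-\epsilon)\sqrt{2S\log K}+\epsilon G .
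$$
*Under $\pi^{\rm TS}$, the same holds with $\epsilon=0$.*

**Proof.** Let $X_a=\bar R_a-\mathbb E[\bar R_a\mid\mathcal H_t]$, which is $N(0,\sigma_{t,a}^2)$ given $\mathcal H_t$. For $\lambda>0$, Jensen's inequality gives
$$
e^{\lambda\mathbb E[X_{A^*}]-\lambda^2S/2}
\le\mathbb E\Big[e^{\lambda X_{A^*}-\lambda^2\sigma_{t,A^*}^2/2}\Big]
\le\sum_a\mathbb E\Big[e^{\lambda X_a-\lambda^2\sigma_{t,a}^2/2}\Big]=K .
$$
Taking $\lambda=\sqrt{2\log K/S}$ yields $\mathbb E[X_{A^*}]\le\sqrt{2S\log K}$.

Let $g_a=\bar R_{A^*}-\bar R_a$. Because $p_t$ is the law of $A^*$ given $\mathcal H_t$, we have $\mathbb E[\sum_ap_{t,a}g_a]=\mathbb E[X_{A^*}]$. The numbers $q_{t,a}-(1-\epsilon)p_{t,a}$ are nonnegative and sum to $\epsilon$. Hence
$$
\mathbb E[\Delta_t]=\mathbb E\Big[\sum_aq_{t,a}g_a\Big]\le(1-\epsilon)\,\mathbb E[X_{A^*}]+\epsilon\,\mathbb E\big[\max_ag_a\big],
$$
and the last expectation is $G$. For $\pi^{\rm TS}$, take $q_t=p_t$ and $\epsilon=0$. ∎

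### B.2 The Freezing Lemma

Fix an item $a$. Write $p_k=p_{k,a}$, $\Lambda=\Sigma_{Z_a}^{-1}$, and $M_s=mQ_{s,Z_a}$. These matrices are determined by $\mathcal H_1$. For $1\le k\le t$, define
$$
W_{k,a}=p_k\;r^\top\Big(\Lambda+\sum_{s<t}p_{\min(s,k)}M_s\Big)^{-1}r .
$$
These variables are bounded, since $0\le W_{k,a}\le\sigma_0^2(Z_a)$.

**Lemma 3 (Freezing).** *For $1\le k<t$, we have $\mathbb E[W_{k+1,a}\mid\mathcal H_k]\le W_{k,a}$.*

**Proof.** Put $B=\Lambda+\sum_{s\le k}p_sM_s\succ0$ and $N=\sum_{k<s<t}M_s\succeq0$. Both are determined by $\mathcal H_k$. Then $W_{k,a}=f(p_k)$ and $W_{k+1,a}=f(p_{k+1})$, where
$$
f(x)=x\,r^\top(B+xN)^{-1}r=\sum_{j=1}^Jc_j^2\,\frac{x}{1+\nu_jx}. \tag{4}
$$
Here the $\nu_j\ge0$ are the eigenvalues of $B^{-1/2}NB^{-1/2}$, and the $c_j$ are the coordinates of $B^{-1/2}r$ in a corresponding orthonormal eigenbasis. So $f$ is concave on $[0,1]$. The tower property gives $\mathbb E[p_{k+1}\mid\mathcal H_k]=p_k$, and Jensen's inequality finishes the proof. ∎

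### B.3 Completing the Proof of Theorem 1

We compare the two ends of the sequence $W_{k,a}$ with the variances of interest. By Assumption 4 and $p_1\le1$,
$$
\Lambda+\sum_{s<t}q_{s,a}M_s\succeq(1-\epsilon)\Big(\Lambda+\sum_{s<t}p_sM_s\Big),\qquad
\Lambda+p_1\sum_{s<t}M_s\succeq p_1\Big(\Lambda+\sum_{s<t}M_s\Big).
$$
Inversion reverses the order of positive definite matrices. By (2), therefore, $(1-\epsilon)p_{t,a}\sigma_{t,a}^2\le W_{t,a}$ and $W_{1,a}\le v_t(Z_a)$ (the latter trivially if $p_1=0$). Lemma 3 joins the two ends:
$$
(1-\epsilon)S\le\sum_a\mathbb E[W_{t,a}]\le\sum_a\mathbb E[W_{1,a}]\le K\,\mathbb E[v_t(Z_a)]. \tag{5}
$$
Lemma 2 now gives
$$
\mathbb E[\Delta_t(\pi^{\rm rnd})]\le\sqrt{2K\log K\;\mathbb E[v_t(Z_a)]}+\epsilon G. \tag{6}
$$

It remains to express $v_t$ through the VoPF. Let $v_t^{\rm del}(z)=\operatorname{Var}(\bar R_a\mid D_t(a),Z_a=z)$. Conditional variances in a jointly Gaussian family are nonrandom, so the Gaussian entropy formula gives $\operatorname{VoPF}(t,z)=\frac12\log\big(v_t^{\rm del}(z)/v_t(z)\big)$.

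The data $D_t(a)$ determine $n=|\mathcal U_{<t-d_{\max}}|$ rewards, each equal to $\bar R_a$ plus independent $N(0,\sigma_R^2(z))$ noise. Conditioning on these rewards alone cannot give a smaller variance than conditioning on $D_t(a)$. Thus
$$
v_t(z)=e^{-2\operatorname{VoPF}(t,z)}\,v_t^{\rm del}(z)\le\frac{e^{-2\operatorname{VoPF}(t,z)}}{1/\sigma_0^2(z)+n/\sigma_R^2(z)}. \tag{7}
$$
Substituting (7) into (6) proves (3). ∎

**Remark.** Zhang et al. state the last step of (7) as an equality. It can be strict, because outcome vectors can say more about $\bar R_a$ than their rewards do. With $\Sigma=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $V=I$, $r=(1,0)^\top$, and $n=1$, the two variances are $5/8$ and $2/3$. Their theorem is unaffected, since it needs only the inequality.

### B.4 Proof of Corollary 1

Without features, symmetry gives $p_{1,a}=1/K$, because ties have probability zero. Hence $\sum_aW_{1,a}=v_t^{\rm unif}$, and (5) gives $(1-\epsilon)S\le v_t^{\rm unif}\le Kv_t$. Apply Lemma 2 and (7). ∎

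## Appendix C. Thompson Sampling without Rounding

**Proof of Theorem 2.** We postpone the freeze one user at a time. Fix $a$ and $t$, and put $\Lambda=\Sigma_{Z_a}^{-1}$ and $\gamma=1/(1+\kappa)$. Number the users of $\mathcal U_{<t}$ as $1,\dots,L$ in batch order. If user $i$ is in batch $s$, define
$$
Q_i=Q_{s,Z_a},\qquad \xi_i=\mathbf 1\{A_i=a\},\qquad \mathcal G_i=\sigma(\mathcal H_s,A_1,\dots,A_{i-1}).
$$
Set $\mathcal G_{L+1}=\mathcal H_t$ and $\rho_i=\mathbb P(A^*=a\mid\mathcal G_i)$. Assignments within a batch use independent randomness, so
$$
\mathbb P(\xi_i=1\mid\mathcal G_i)=\rho_i,\qquad \mathbb E[\rho_{i+1}\mid\mathcal G_i,A_i]=\rho_i .
$$
Define
$$
\widetilde W_i=\rho_i\,r^\top\Big(\Lambda+\sum_{l<i}\xi_lQ_l+\gamma\rho_i\sum_{l\ge i}Q_l\Big)^{-1}r,\qquad 1\le i\le L+1.
$$
By (2), $\widetilde W_{L+1}=p_{t,a}\sigma_{t,a}^2$. Since $\Lambda\succeq\gamma\rho_1\Lambda$, we also have $\widetilde W_1\le v_t(Z_a)/\gamma$.

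We show that $\widetilde W$ is a supermartingale. Fix $i\le L$ and let
$$
C=\Lambda+\sum_{l<i}\xi_lQ_l+\gamma\rho_i\sum_{l>i}Q_l,
$$
which is determined by $\mathcal G_i$. The concavity in (4), applied conditionally on $(\mathcal G_i,A_i)$, gives
$$
\mathbb E[\widetilde W_{i+1}\mid\mathcal G_i,A_i]\le\rho_i\,r^\top(C+\xi_iQ_i)^{-1}r. \tag{8}
$$

Next we average over $\xi_i$. The matrix $V_{Z_a}^{1/2}Q_iV_{Z_a}^{1/2}$ is an orthogonal projection, so $Q_i\preceq V_{Z_a}^{-1}\preceq\kappa\Lambda\preceq\kappa C$. Every eigenvalue $x$ of $C^{-1/2}Q_iC^{-1/2}$ therefore lies in $[0,\kappa]$ and satisfies
$$
1-\rho_i+\frac{\rho_i}{1+x}=1-\frac{\rho_ix}{1+x}\le1-\gamma\rho_ix\le\frac1{1+\gamma\rho_ix}.
$$
It follows that $(1-\rho_i)C^{-1}+\rho_i(C+Q_i)^{-1}\preceq(C+\gamma\rho_iQ_i)^{-1}$. Together with (8), this gives $\mathbb E[\widetilde W_{i+1}\mid\mathcal G_i]\le\widetilde W_i$.

Hence $\mathbb E[p_{t,a}\sigma_{t,a}^2]\le(1+\kappa)\,\mathbb E[v_t(Z_a)]$. Summing over $a$ and applying Lemma 2 proves the bound. The comparison with (3) follows from (7). ∎
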